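# One Price vs. Two: Undecidability of Stabilization under the Exact EIP-1559 Update

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain that prices its resources separately must rediscover all of its prices after a demand shock. Kiayias, Koutsoupias, Panagiotakos and Zioga compared the resulting delay with that of a single price, assuming that the demand for each resource depends only on its own price. We ask whether the delay can be predicted at all without this assumption.

It cannot, already for two resources. Under the linear EIP-1559 update in exact arithmetic, with no minimum fee, it is undecidable whether the two base fees ever stabilize. It is also undecidable whether they ever come within any prescribed factor of market-clearing prices. This holds even if every block sees the same finite mempool, transactions are arbitrarily small, no block is congested, and one-dimensional pricing stabilizes after a single block. Under the exponential update, in contrast, stabilization of two prices on a fixed uncongested mempool is decidable.

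## 1 Introduction

Transactions consume computation, storage and bandwidth, and a blockchain protocol has two basic ways to charge for them. One-dimensional pricing merges the resources into gas and maintains one base fee. Multi-dimensional pricing maintains one base fee per resource. In both cases, a fee rises after a block that exceeds its target and falls after a block that is below it.

Kiayias et al. [1] showed that multi-dimensional pricing yields more welfare once prices are stable, but may take longer to reach that state. Their analysis of the delay assumes that the consumption of each resource depends only on its own fee. The prices then evolve separately, and the system waits for the slowest one. On this basis they suggest that two or three dimensions may cost little.

A transaction, however, buys its resources as a bundle. When one fee prices it out, its demand for the other resources disappears too, so the fees pass information to one another. This paper asks how much they can do with that information. In particular, *given the new demand exactly, can one tell whether the transient state will ever end?*

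**Our Results.** We use the model of [1], in which prices are exact and have no floor. The mempool is the same in every block after the shock.

- *Undecidability.* For every rational step size $\eta\le 1/8$, two base fees can simulate an arbitrary two-counter machine (Theorem 1). If the machine halts, the prices become exactly stable. Otherwise, one fee stays forever below its clearing value by any factor chosen in advance. The simulation works for an open set of initial prices and never congests a block.

- *Stabilization Time.* On the same instances, the one-dimensional mechanism stabilizes in one block. Hence the ratio of stabilization times studied in [1] has no computable bound, even when it is finite (Corollary 1). For the problem of approaching the clearing prices, two is the exact threshold: with small transactions and excess demand, a single price always gets within a factor $8/7$ of a clearing price (Lemma 1).

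- *Exponential Updates.* The linear rule is commonly treated as an approximation of an exponential one. For two prices and uncongested mempools, the exponential rule makes stabilization decidable (Theorem 2).

**Related work.** Apart from [1], the closest work is that of Leonardos et al. [2]. They show that a single base fee can be chaotic, but is always attracted to a small neighborhood of the clearing price. Theorem 1 shows that the second conclusion fails for two fees, and that one cannot even decide when it holds.

For several resources, [3, 4] interpret the update as a gradient method, and [4] proves regret bounds and guarantees for time-averaged prices. Ben Eliezer and Nisan [5] study welfare with patient users. Wadhwa et al. [6] give a demand sequence on which one price oscillates while several remain stable. Wu et al. [7] document coupling between resources in Ethereum. None of these works considers decidability.

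Piecewise affine maps of the plane can simulate Turing machines [8, 9]. Those constructions choose the pieces freely and use affine maps to edit the digits of a coordinate. Base fees can only be multiplied by constants, and the multipliers must come from a demand that decreases in both prices. Online gradient descent [10] and replicator dynamics [11] can also carry out general computations, in higher dimension. Velupillai [12] discusses undecidability of price adjustment for general computable excess-demand functions. Here the demand is just a finite list of bids.

Our proof borrows Minsky's encoding of counters by prime powers [13]. It also borrows, from the theory of lossy counter machines [14], the idea of repeating an unreliable computation with a growing budget and auditing it at the end.

**Organization.** Section 2 defines the mechanisms, and Section 3 states the main theorem. Section 4 shows how to compute with two multiplicative registers. Section 5 turns such computations into mempools. Section 6 treats the exponential update and lists open questions.

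## 2 Preliminaries

### 2.1 The two mechanisms

There are $m$ resources, each normalized to have target $1$ and block limit $2$. A *mempool* is a finite list of transactions. Transaction $j$ has a rational value $v_j>0$ and a nonzero consumption vector $c^j\in\mathbb Q^m_{\ge0}$. Users bid their values, and every block is offered a fresh copy of the mempool. The step size $\eta\in(0,1/8]$ is rational; [1] uses $\eta=1/8$.

The *multi-dimensional mechanism* $M^m$ maintains prices $r\in\mathbb R^m_{>0}$. Transaction $j$ is *eligible* if $v_j\ge r\cdot c^j$. We run $M^m$ only on *uncongested* mempools, meaning those that fit entirely in one block. The producer then maximizes tips by including all eligible transactions. If $D(r)$ is their total consumption, the next prices are

$$r_i\ \leftarrow\ r_i\,\bigl(1+\eta\,(D_i(r)-1)\bigr).\tag{1}$$

The *one-dimensional mechanism* $M^1$ charges one price per unit of gas, where transaction $j$ uses $\sum_i c^j_i$ gas. The gas target is $1$ and the gas limit is $2$, which respects every resource limit. A block is a maximal set of eligible transactions within the limit. The price is updated by (1), using the gas in the block.

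### 2.2 Stable and clearing prices

Prices are *stable* if the update leaves them unchanged. Following [1], we start both mechanisms at prices that are stable for a mempool $\mathcal F$, and then replace $\mathcal F$ by $\mathcal F'$. We write $Z$ and $Z^m$ for the numbers of blocks until $M^1$ and $M^m$ are stable again.

A vector $r\ge0$ is *clearing* if there are fractions $\varphi_j\in[0,1]$ such that:

- $\varphi_j=1$ when $v_j>r\cdot c^j$, and $\varphi_j=0$ when $v_j<r\cdot c^j$;
- $\sum_j\varphi_jc^j_i\le1$ for each $i$, with equality when $r_i>0$.

These are the optimal dual solutions of the welfare linear program, so one can be found in polynomial time. Stable prices of $M^m$ are clearing. Clearing prices for $M^1$ are defined in the same way, with gas as the only resource.

### 2.3 Counter machines

A *two-counter machine* has finitely many states and two counters, both initially zero. Each non-halting state carries an instruction of one of two kinds. The first kind increments a counter and moves to a given state. The second kind branches on whether a counter is zero, and decrements it if it is not. We assume that the initial state is not halting. Whether such a machine halts is undecidable [13].

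## 3 Stabilization time

We begin with the one-dimensional benchmark, a version of [2, Lemma 3.4] for finite mempools.

**Lemma 1.** *Suppose that the mempool has total gas greater than $1$, and that each transaction uses at most $1/2$ gas. Let $D(r)$ be the gas eligible at price $r$, and let $\Delta$ be the minimum of $1/2$ and the nonzero values of $|D(r)-1|$. Let $r^0$ be the initial price and $r^*$ any clearing price. After at most $1+2|\ln(r^0/r^*)|/(\eta\Delta)$ blocks, the price of $M^1$ is within a factor $8/7$ of some clearing price, and this remains true forever.*

*Proof.* The clearing prices form an interval $[r_-,r_+]$ with $r_->0$. At a price below $r_-$, the block contains either all eligible transactions or more than $3/2$ gas. The price is therefore multiplied by a factor in $[1+\eta\Delta,\,1+\eta]$. Above $r_+$, the factor is in $[1-\eta,\,1-\eta\Delta]$.

Thus the price moves geometrically toward $[(1-\eta)r_-,\,(1+\eta)r_+]$, and it can neither jump over this interval nor leave it. The time bound follows from $\ln(1+\eta\Delta)\ge\eta\Delta/2$. ∎

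Only two things can delay a single price on its way to the clearing region: a distant starting point, and blocks that are almost on target. Neither occurs in the instances of our main theorem.

**Theorem 1.** *Fix integers $m\ge2$ and $K\ge2$, a rational $\eta\in(0,1/8]$, and a rational $\tau>0$. Given a two-counter machine $\mathcal C$, one can compute mempools $\mathcal F,\mathcal F'$, a gas price $r^0$, and a nonempty open box $\Omega\subset\mathbb R^m_{>0}$ with rational corners. If $M^1$ starts at $r^0$ and $M^m$ starts at any $r\in\Omega$, then:*

1. *Each transaction uses at most $\tau$ of each resource. Each mempool uses at most $1.35$ of each resource in total.*
2. *Both mechanisms are stable under $\mathcal F$, and $Z=1$.*
3. *Under $\mathcal F'$, there is a stable price vector within a factor $6K$ of $r$ in every coordinate.*
4. *If $\mathcal C$ halts, then $Z^m<\infty$.*
5. *If $\mathcal C$ does not halt, then every block changes each of the first two prices by a fraction at least $\eta/10$. Moreover, the second price never exceeds $r^*_2/K$, for any clearing vector $r^*$ of $\mathcal F'$.*

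**Corollary 1.** *For every $m\ge2$, it is undecidable whether $M^m$ stabilizes on a given uncongested mempool from given rational prices. For every fixed factor, it is undecidable whether its prices ever come within that factor of a clearing vector. No computable function of the instance size bounds $Z^m/Z$ over the instances where this ratio is finite.*

*Proof.* The first two statements follow from parts 4 and 5, taking $K$ larger than the given factor. Since $Z=1$, a computable bound on the ratio would let us decide halting by running $M^m$ for that many blocks. ∎

These instances violate the independence assumption of [1], so there is no conflict with the results proved there. The next two sections prove Theorem 1.

## 4 Computing with two registers

In this section, we set mempools aside and study an idealized device with the two abilities that base fees have. It can multiply its registers by constants, and it can compare a nonnegative combination of them with a constant.

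### 4.1 Programs

Throughout, let $d=\eta/20\le 1/160$.

**Definition 1.** A *$\beta$-program* has two positive real registers $x,y$ and finitely many states, including an initial state and one halting state. Each non-halting state is of one of the following types, with rational constants.

- A *scaling* multiplies $(x,y)$ coordinatewise by $(g_1,g_2)$ and moves to a given state. Here $|g_1-1|\le\beta$ and $|g_2-1|\le d$.
- A *test* moves to one of two given states, according to whether $x+by\le\theta$. Here $0\le b\le1$ and $|\theta-1|\le\beta$.

A run is *confined* if $|x-1|\le\beta$ and $0<y\le\beta$ throughout.

**Lemma 2.** *Given a two-counter machine $\mathcal C$ and an integer $Q\ge100$, one can construct a $(6/Q)$-program with $O(\log Q)$ states, where the constant depends only on $\mathcal C$ and $d$. From every starting point in $(1-1/Q,\,1)\times(4/Q,\,5/Q)$, its run is confined, and it halts if and only if $\mathcal C$ halts.*

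The main idea is as follows. The order of magnitude of $y$ provides one counter. The register $x$ must stay close to $1$, so we use it to count the steps of an irrational rotation. This second counter has no exact zero test. We can only check whether $x$ is close to where it started, and a rotation returns close to its starting point again and again.

We allow these errors to happen. An error displaces $x$ in a way that later errors cannot cancel, so one audit at the end detects it. If the audit fails, the program tries again with a new budget. A counting argument shows that, if $\mathcal C$ halts, some attempt is free of errors.

### 4.2 Primitive operations

**The register $x$.** Let $f=1+1/Q$, $h=1-1/Q$ and $X=(h/f,\,1]$. Define a bijection $R$ of $X$ by

$$R(x)=\begin{cases}fx&\text{if }x\le1/f,\\ hx&\text{otherwise.}\end{cases}$$

Its inverse divides by $h$ if $x\le h$, and by $f$ otherwise. A program can therefore apply $R$ and $R^{-1}$. In the coordinate $\ln x/\ln(f/h)$ modulo $1$, the map $R$ is the rotation by $\alpha=\ln f/\ln(f/h)$.

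Write $\|\cdot\|$ for the distance to the nearest integer. For all integers $a\ge1$ and all $x\in X$,

$$Q^{-a}\ \le\ \|a\alpha\|\ \le\ Q\,|R^ax-x|.\tag{2}$$

For the left inequality, let $j\in[0,a]$ be the integer nearest to $a\alpha$. Then $(a\alpha-j)\ln(f/h)=\ln(f^{a-j}h^j)$. The number $f^{a-j}h^j$ is an integer coprime to $Q$, divided by $Q^a$. Its logarithm thus has absolute value at least $Q^{-a}/2$, while $\ln(f/h)\le1/2$. The right inequality follows from $X\subset[1/2,1]$ and $\ln(f/h)\ge2/Q$.

In particular, $\alpha$ is irrational, and every forward orbit of $R$ is dense in $X$. We write $\xi=1-x\in[0,2/Q)$.

**The register $y$.** Let $\lambda=(1+d)^L$, where $L$ is the least integer for which $\lambda\ge Q^{16}$. We maintain $y$ in the form

$$y=\mu\lambda^{-B},\qquad \mu=4/Q+\varepsilon,\qquad 0<\varepsilon\le1/Q,$$

where the *level* $B$ is a nonnegative integer. Initially $B=0$. Increasing or decreasing $B$ by one takes $L=O(\log Q)$ scalings and leaves $\varepsilon$ unchanged.

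**Tests.** The following tests are available.

- We have $B=0$ exactly when $x+y>1+2/Q$.
- We call $x$ *near at level $B$* if $\xi<\mu\lambda^{-B}$. At the current level, this is the condition $x+y>1$. A point that is near at one level is near at all smaller levels, and every point is near at level $0$.
- When $B=0$ and $b\in[0,1]$, we have $\xi\ge b\varepsilon$ exactly when $x+by\le1+4b/Q$.

### 4.3 Proof of Lemma 2

Assign the primes $2$ and $3$ to the two counters of $\mathcal C$. The program repeats the following *round*, which begins with $B=0$.

1. **Load.** Apply $R$ until $\varepsilon/8\le\xi<\varepsilon/4$. Call the resulting point $z$.
2. **Set the budget.** Increase $B$ until $x$ is not near, then decrease $B$ once. Call the resulting level $J$.
3. **Simulate.** Put $\mathcal C$ in its initial state. Until it reaches its halting state, execute its next instruction as follows, where $N$ denotes the current level.
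   - (a) While $B>0$, apply $R$ and decrease $B$. Record $N \bmod 30$ in the program state.
   - (b) Go to step 5 if $5\nmid N$, or if this is the first instruction and $\gcd(N,6)>1$.
   - (c) Let $p$ be the prime of the instruction's counter. For an increment, set $(k,\ell)=(p,5)$. For a branch with $p\mid N$, take the nonzero case and set $(k,\ell)=(1,5p)$. For a branch with $p\nmid N$, take the zero case and set $(k,\ell)=(1,5)$.
   - (d) Apply $R^{-\ell}$ and increase $B$ by $k$. Repeat this until $x$ is near.
4. **Audit.** Decrease $B$ to $0$. If $\xi<\varepsilon/4$, halt.
5. **Refine.** Perform step 1 again. Then, until $\xi<\varepsilon\le2\xi$, multiply $y$ by $1+d$ if $\varepsilon\le\xi$, and by $1-d$ if $\varepsilon>2\xi$. Within this loop, $\varepsilon$ stands for $y-4/Q$ and may be negative.

The quantities $z$, $J$ and $N$ are used only in the analysis. The number of primitive operations in this flowchart depends only on $\mathcal C$, so the program has $O(\log Q)$ states.

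**Claim 1.** *Every round terminates, and the run is confined. Before and after each instruction in step 3, the point $x$ is near, and $x=R^az$ for an integer $a\ge0$ with $a+B\le J$.*

*Proof of Claim.* Step 1 terminates by density, and step 2 terminates because $\xi>0$. The invariant then holds with $a=0$.

Consider an instruction that passes (b). Its level $N$ is positive: for the first instruction this follows from (b), and for later ones from (d). Also $\ell\mid N$. After $i$ iterations of (d),

$$x=R^{\,a+N-\ell i}z,\qquad B=ki.$$

At $i=N/\ell$, the point $x$ is back where the instruction began. That point was near at level $N>kN/\ell$. Hence the loop stops at some $i$ with $1\le i\le N/\ell$. Since $k<\ell$, the invariant is preserved and the level strictly decreases. So step 3 terminates.

In step 5, put $y_0=4/Q+\xi$. The loop follows the map that multiplies $y$ by $1+d$ when $y\le y_0$, and by $1-d$ otherwise. Every orbit of this map enters $((1-d)y_0,\,(1+d)y_0]$, where the map is a rotation in logarithmic coordinates.

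This rotation is irrational. Indeed, a nontrivial product $(1+d)^i(1-d)^j$ with $i,j\ge0$ has denominator greater than $1$ in lowest terms. The orbit therefore meets $(y_0,\,y_0+\xi]$, and the loop stops. The new value $\varepsilon'$ satisfies

$$\varepsilon/8<\varepsilon'<\varepsilon/2.\tag{3}$$

Finally, $x\in X$ and $0<y\le6/Q$ at all times. ∎

Call an instruction *exact* if (d) stops at $i=N/\ell$. An exact instruction leaves $a$ unchanged and multiplies the level by $k/\ell$. Any other instruction increases $a$.

Suppose that $J$ is coprime to $6$ and that the first $t$ instructions are exact. By induction, they follow the true computation of $\mathcal C$. The level is then $5^{-t}2^{\kappa_1}3^{\kappa_2}J$, where $\kappa_1,\kappa_2$ are the true counter values.

**Claim 2.** *If the program halts, then $\mathcal C$ halts.*

*Proof of Claim.* At a successful audit, both $z$ and $x=R^az$ lie in $(1-\varepsilon/4,\,1]$. Steps 1 and 2 give

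$$\varepsilon/4\le2(1-z)<2\mu\lambda^{-J}\le10\lambda^{-J}/Q.$$

If $a\ge1$, then $J\ge a\ge1$, and (2) gives $Q^{-J}\le\|a\alpha\|<10\lambda^{-J}$. This is impossible, since $\lambda\ge Q^{16}$. So $a=0$, and every instruction was exact. The simulation that reached the halting state was therefore correct. ∎

**Claim 3.** *If $\mathcal C$ halts, there are infinitely many integers $J$ such that any round with budget $J$ halts.*

*Proof of Claim.* Suppose that $\mathcal C$ halts after $s$ instructions, and put $u=5^s$. For $0\le t<s$, let $u_t=5^{s-t}2^{\kappa_1}3^{\kappa_2}\le u$, using the counter values after $t$ instructions. Let $\ell_t\le15$ be the value of $\ell$ for the next instruction.

Take $J=uq$ with $q\equiv1\pmod 6$. As long as all instructions are exact, the level after $t$ of them is $u_tq$, and check (b) is passed. If all $s$ are exact, then $x=z$ at the audit and the program halts.

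Otherwise, let instruction $t+1$ be the first inexact one, and let it stop after $i$ iterations. Put $a=u_tq-\ell_ti$. Both $R^az$ and $z$ are near at level $i$, so they differ by less than $5\lambda^{-i}/Q$. By (2),

$$a=u_tq-\ell_ti\ge1\qquad\text{and}\qquad\|a\alpha\|<5\lambda^{-i}.\tag{4}$$

Say that a pair $(t,i)$ with $i\ge1$ *spoils* $q$ if (4) holds. It suffices to find infinitely many unspoiled $q\equiv1\pmod6$.

Let $\Lambda=Q^{15}$, so that $\lambda\ge Q\Lambda$. Choose $i_0$ with $Q^{i_0}\ge12su^2$, and put $\delta=\Lambda^{-i_0}/(2u)$. Call $q\equiv1\pmod6$ a *candidate* if $\|q\alpha\|<\delta$.

*Small $i$.* If $q$ is a candidate and $i\le i_0$, then (2) gives

$$\|a\alpha\|\ \ge\ \|\ell_ti\alpha\|-u\delta\ \ge\ \Lambda^{-i}-\tfrac12\Lambda^{-i_0}\ \ge\ \tfrac12\Lambda^{-i}\ \ge\ 5\lambda^{-i}.$$

So no such pair spoils a candidate.

*Large $i$.* We use two classical facts about an irrational $\alpha$ [15]. First, the sequence $(6j+1)\alpha$ is equidistributed modulo $1$. Second, there are arbitrarily large integers $Y$ such that $\|a\alpha\|>1/(2Y)$ for all $1\le a<Y$. The denominators of the convergents of $\alpha$ have this property. Let $Y$ tend to infinity through such integers.

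By the first fact, the number of candidates $q\le Y/u$ is

$$(1+o(1))\,\frac{2\delta Y}{6u}=(1+o(1))\,\frac{Y\Lambda^{-i_0}}{6u^2}.$$

By the second, the points $0,\alpha,\dots,(Y-1)\alpha$ are pairwise more than $1/(2Y)$ apart modulo $1$. Hence at most $20Y\lambda^{-i}$ integers $1\le a<Y$ satisfy $\|a\alpha\|<5\lambda^{-i}$.

For fixed $(t,i)$ and $q\le Y/u$, the integer $a$ in (4) is less than $Y$ and determines $q$. The number of spoiled candidates $q\le Y/u$ is therefore at most

$$s\sum_{i>i_0}20Y\lambda^{-i}\ \le\ sY\lambda^{-i_0}\ \le\ \frac{Y\Lambda^{-i_0}}{12u^2}.$$

Thus the number of unspoiled candidates tends to infinity with $Y$. ∎

It remains to show that the program eventually tries one of these budgets. Suppose that it never halts. In each round, $J$ is the largest integer with $\lambda^J<\mu/(1-z)$. By (3), $\varepsilon\to0$, so $J\to\infty$.

From one round to the next, $\mu$ decreases, and the new point $z'$ satisfies

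$$1-z'\ge\varepsilon'/8>\varepsilon/64>(1-z)/16.$$

Since $\lambda>16$, the budget grows by at most one per round. Every sufficiently large integer therefore occurs as a budget. By Claim 3, $\mathcal C$ does not halt. Together with Claims 1 and 2, this proves Lemma 2. ∎

## 5 From programs to mempools

Next, we show that base fees can run any program whose parameter $\beta$ is small enough. The obstacle is that demand decreases in both prices, while the instructions of a program are arbitrary.

We therefore spend two blocks on each instruction. The first raises the prices, and the second lowers them. The state of the program is stored in the approximate value of $r_1$, and the first block reverses the order of the states. As a function of the state, the first multiplier is then decreasing and the second is increasing. This leaves enough freedom to prescribe their product.

**Lemma 3.** *Consider a $\beta$-program with $n\ge2$ states, where $\beta$ is rational, and let $K\ge1$ be an integer with $K\beta\le d^2/(2000n^3)$. One can number the states so that $n$ is the halting state, and construct rationals $p_1,\dots,p_n\in(1,1.1)$ and a two-resource mempool, such that:*

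- *(a) The mempool uses at most $1.35$ of each resource. One transaction has gas $1$ and value $100$. All others have value at most $10$ per unit of gas.*
- *(b) Suppose that the run from state $j$ with registers $(x,y)$ is confined, and start $M^2$ at $(p_jx,\,y)$. If the run halts, then $M^2$ stabilizes. Otherwise $r_2\le2\beta$ forever, and every block changes each price by a fraction at least $2d$.*
- *(c) The vector $(p_n,\,4K\beta)$ is stable, and every clearing vector has $r_2\ge2K\beta$.*

*Proof.* Put

$$\gamma=\frac d{2n},\qquad\sigma=\frac\gamma{20n},\qquad p_j=1+j\sigma.$$

Then $p_j\le1+\gamma/20$ and $K\beta\le\gamma\sigma/25$.

**Branches.** Regard a test as having factors $(g_1,g_2)=(1,1)$. Number the non-halting states in nonincreasing order of $g_2$. A scaling has one outgoing *branch* and a test has two.

List the branches as $e=1,\dots,E$ in order of their source states, with the "yes" branch of each test first. Note that $E\le2n$. Branch $e$ has source $j(e)$, destination $j'(e)$, and factors $g_1(e),g_2(e)$.

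**Multipliers.** Let $A_e=1+5d-e\gamma$ and $H_1=1+5d$. If $e$ and $e+1$ are the branches of a test $x+by\le\theta$ in state $j$, let $H_{e+1}=H_e-bp_j\gamma$. Otherwise let $H_{e+1}=H_e$. All $A_e$ and $H_e$ lie in $[1+4d,\,1+5d]$. Define

$$P_e=p_{j(e)}A_e,\qquad U_e=\bigl(A_e,\ g_2(e)H_e\bigr),\qquad V_e=\Bigl(\frac{g_1(e)\,p_{j'(e)}}{P_e},\ \frac1{H_e}\Bigr).$$

Multiplying coordinatewise by $U_e$ and then by $V_e$ executes branch $e$:

$$(p_{j(e)}x,\ y)\ \longmapsto\ (P_ex,\ g_2(e)H_ey)\ \longmapsto\ (p_{j'(e)}\,g_1(e)x,\ g_2(e)y).\tag{5}$$

Every numerator $g_1(e)p_{j'(e)}$ lies in $[1-\gamma/10,\,1+\gamma/10]$. Since $d\le1/160$, the coordinates of $U_e$ lie in $[1+2d,\,1+7d]$, and those of $V_e$ lie in $[1-6d,\,1-3d]$.

As $j(e+1)\le j(e)+1$, we have $P_e-P_{e+1}\ge\gamma-2\sigma\ge0.9\gamma$. Since $P_e\le1.1$, it follows that $P_e/P_{e+1}\ge1+0.8\gamma$. The first coordinate of $V_{e+1}$ therefore exceeds that of $V_e$ by at least

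$$\frac{(1-0.1\gamma)(1+0.8\gamma)-(1+0.1\gamma)}{P_e}\ \ge\ \frac\gamma2.$$

Now form a list of $2E+1$ multipliers $\Phi_k$, each with a *position* $\pi_k$:

| Multiplier $\Phi_k$ | $U_1$ | … | $U_E$ | $(1,\,1+d)$ | $V_E$ | … | $V_1$ |
|---|---|---|---|---|---|---|---|
| Position $\pi_k$ | $p_{j(1)}$ | … | $p_{j(E)}$ | $p_n$ | $P_E$ | … | $P_1$ |

Along this list, the first coordinate of $\Phi_k$ drops by at least $\gamma/2$ at each step, and the second coordinate never increases. The two branches of a test share a position. At every other step, the position increases by at least $\sigma$.

**The mempool.** For $k=1,\dots,2E$, create a transaction $tx_k$ with consumption $c^k=(\Phi_k-\Phi_{k+1})/\eta$ and value $\theta_kc^k_1$, where

$$\theta_k=\begin{cases}(\pi_k+\pi_{k+1})/2&\text{if }\pi_k<\pi_{k+1},\\ p_j\theta&\text{if }k,k+1\text{ are the branches of a test }x+by\le\theta\text{ in state }j.\end{cases}$$

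This transaction is eligible exactly when $r_1+s_kr_2\le\theta_k$, where

$$s_k=c^k_2/c^k_1\le26d/\gamma\le1/\gamma.$$

For a test, $s_k=bp_j$. So at prices $(p_jx,\,y)$, its transaction is eligible exactly when $x+by\le\theta$.

Add a transaction $tx_*$ with consumption $(0,\,1/20)$ and value $2K\beta/20$. It is eligible exactly when $r_2\le2K\beta$.

Finally, add a *base load* with total consumption

$$(1,1)+\bigl(V_1-(1,1)\bigr)/\eta-(0,\,1/20).$$

Both coordinates are at least $0.65$, so its gas exceeds $1$. Split it proportionally into two transactions. One has gas $1$ and value $100$, and the other has value $10$ per unit of gas. Both are eligible whenever $r_1,r_2\le10$.

Suppose that the eligible transactions are the base load, $tx_*$, and those $tx_k$ with $k\ge k_0$. Their consumption telescopes to $(1,1)+(\Phi_{k_0}-(1,1))/\eta$. The update (1) then multiplies the prices by exactly $\Phi_{k_0}$.

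Taking $k_0=1$ shows that the whole mempool uses at most $1+7/20$ of each resource. The transactions $tx_k$ and $tx_*$ have value less than $2$ per unit of gas. This proves (a).

**The dynamics.** Let $r=(\pi x,\,r_2)$, where $\pi$ is a position, $|x-1|\le\beta$ and $r_2\le4K\beta$. For every $k$,

$$|r_1+s_kr_2-\pi|\ \le\ 2\beta+4K\beta/\gamma\ <\ \sigma/4.$$

A midpoint threshold is at distance at least $\sigma/2$ from every position. A test threshold is within $2\beta<\sigma/4$ of its own position. Hence $tx_k$ is eligible exactly when $\pi\le\pi_k$, with one exception: the transaction of a test located at $\pi$ itself, which evaluates that test.

Consequently, at $(p_jx,\,y)$ with $j<n$, the multiplier is $U_e$, where $e$ is the branch that the program takes. The next price vector has position $P_e$ and $r_2\le2\beta$, so the next multiplier is $V_e$. By (5), the mechanism follows the confined run, using two blocks per step.

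If the run never halts, we obtain the second case of (b). If it halts, the prices reach position $p_n$, where the multiplier is $(1,\,1+d)$. The second price grows until it enters $(2K\beta,\,4K\beta]$. At that point $tx_*$ drops out, which lowers the second multiplier by $\eta/20=d$. The prices are then stable. This proves (b), and it also shows that $r^\circ=(p_n,\,4K\beta)$ is stable.

**Clearing prices.** Let $\varphi^\circ$ be the indicator vector of the block at $r^\circ$. Let $r$ be any clearing vector, with fractions $\varphi$. Summing over all transactions,

$$\sum_j(\varphi_j-\varphi^\circ_j)(v_j-r\cdot c^j)+\sum_j(\varphi^\circ_j-\varphi_j)(v_j-r^\circ\cdot c^j)=r^\circ\cdot\Bigl(\sum_j\varphi_jc^j-(1,1)\Bigr)\le0.$$

Every term on the left is nonnegative, so every term is zero. The transaction $tx_*$ is strictly priced out at $r^\circ$, so its term in the second sum forces $\varphi_*=0$. Its value is therefore at most its fee at $r$, which means that $r_2\ge2K\beta$. This proves (c). ∎

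We can now prove the main theorem.

*Proof of Theorem 1.* The program of Lemma 2 has $n=O(\log Q)$ states and $\beta=6/Q$. We can therefore find, by search, a value of $Q$ for which $K\beta\le d^2/(2000n^3)$.

Let $\mathcal F'$ be the mempool of Lemma 3. For each resource $i\ge3$, add a transaction of value $10$ that uses one unit of resource $i$ and nothing else. With $j_0$ the initial state, put

$$\Omega=\bigl(p_{j_0}(1-1/Q),\ p_{j_0}\bigr)\times(4/Q,\ 5/Q)\times(1,2)^{m-2}.$$

The prices of the additional resources never move. The first two coordinates of any clearing vector are clearing for the two-resource mempool. Parts 4 and 5 thus follow from Lemmas 2 and 3, using $2d=\eta/10$. Part 3 follows from Lemma 3(c), because $4K\beta=24K/Q$.

Let $\mathcal F$ contain one transaction per resource, using one unit of that resource alone. Its value is $200$ for resource $1$ and $10$ for the others. Every vector in $\Omega$ is stable for $\mathcal F$. The gas price $r^0=100(1+\eta)$ is also stable for $\mathcal F$, as it admits only the first transaction.

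After the shock, the first block of $M^1$ is empty, and its price falls to $100(1-\eta^2)\in(10,100)$. By Lemma 3(a), exactly one unit of gas is eligible at this price. So $Z=1$, which proves part 2.

Finally, cut each transaction into enough equal pieces, dividing its value equally among them. This changes neither the demand nor the clearing prices, and it gives part 1. ∎

**Remark.** The treatment of zero tips is inessential. Each price vector along the run is the initial vector multiplied by one of countably many positive diagonal matrices. So, for initial prices outside a countable union of hyperplanes, no transaction's value ever equals its fee.

## 6 Conclusions and Open Questions

Once transactions couple the resources, a small number of dimensions is not by itself enough to make transients predictable. We close with a change of rule that restores decidability for two prices, and with the limits of our analysis.

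**Exponential updates.** Suppose that (1) is replaced by

$$r_i\leftarrow r_i\,e^{\eta(D_i(r)-1)}.\tag{6}$$

With rational data, the logarithms of the prices now move on a lattice. The irrational rotations of Section 4 are no longer available.

**Theorem 2.** *For two resources, update (6), an uncongested mempool and rational initial prices, it is decidable whether the prices ever stabilize.*

*Proof.* Each price equals its initial value times an integer power of $e^{1/W}$, for a computable integer $W$. This number is transcendental, so all comparisons below can be decided exactly. If the total consumption of some resource is below $1$, no price vector is stable. Assume otherwise.

When both prices are sufficiently small, all transactions are eligible and neither price falls. A sufficiently large price always falls. Each block changes a price by a factor of less than $2$. Hence the larger price stays in a computable interval $[\rho_0,\rho_1]$ with $\rho_0>0$, where it has finitely many possible values.

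We can therefore compute $\rho_2\in(0,\rho_0/2)$ with the following property. When one price has one of these values and the other is below $\rho_2$, the eligible set does not depend on the smaller price.

Run the mechanism until one of three events occurs.

1. The prices are stable.
2. A price vector repeats.
3. For some times $t<t'$, one price stays below $\rho_2$ throughout $[t,t']$ and is smaller at $t'$ than at $t$, while the other price has the same value at both times.

If event 2 or 3 occurs before event 1, the same sequence of off-target blocks repeats forever, so the prices never stabilize.

It remains to show that some event occurs. If events 1 and 2 never do, the smaller price tends to $0$, because only finitely many possible vectors have both coordinates above any given positive bound. Since $\rho_2<\rho_0/2$, the smaller price eventually always belongs to the same resource. The other price takes finitely many values, so event 3 occurs. ∎

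**Finite precision and noise.** Theorem 1 is a worst-case statement about the exact model. It tolerates perturbations of the initial prices. However, its mempools are finely tuned, and the second fee is much smaller than the first. With integer fees and a fixed mempool, only finitely many price vectors are reachable, so stabilization is decidable. We leave open how hard the two-price problem is in that setting, and how much noise in the demand suffices to guarantee fast stabilization.

**Exact stabilization of one price.** Lemma 1 shows that a single price approaches the clearing region. It does not tell us whether that price ever becomes exactly stable. We do not know whether this question is decidable under update (1).
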